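# Stability of autoregressive models for random sums of positive variables: every finite or cofinite pattern in the number of sampled individuals occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of sampled individuals affects the stability of the softplus autoregression for random sums of Debaly, Marchand and Montoro Girona. We consider i.i.d. integrable covariates and i.i.d. multiplicative individual effects. The effects have a density locally bounded away from zero and a square-integrable logarithm. Fix any such law and any finite or cofinite set $S$ of positive integers. We construct autoregressive coefficients for which the model with $n$ individuals per year is geometrically ergodic with a finite mean if and only if $n\in S$. For $n\notin S$, the process grows exponentially, almost surely and from every initial state, provided that $S$ is cofinite or the effects have an exponential moment. More generally, under similar regularity conditions, any two disjoint compact families of noise distributions can be placed on opposite sides of the stability boundary by an open set of coefficients. The construction uses coefficients of both signs and a large order.

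## 1 Introduction

Ecological time series are often totals over a sample of individuals, and the size of that sample is largely a matter of field effort. For such data, Debaly, Marchand and Montoro Girona (2022) proposed a model in which the expected growth of a tree is a softplus function of covariates and past sample means. They obtained a stationary solution when the autoregressive coefficients satisfy $\sum_j|\alpha_j|<1$. This condition does not involve the number of trees. Yet the sample means are fed back into the dynamics, so that number determines the noise which drives the recursion. This raises a question: **for given coefficients, which sample sizes make the model stable?**

One might expect a threshold, since a larger sample only reduces the noise. The Lyapunov exponent is indeed monotone in the sample size when the coefficients are non-negative (Note 1). We show that, with coefficients of both signs, every finite or cofinite set is a possible answer. For example, there is a model with exponential individual effects that is stable for $n=7$, $12$ and $631$ and explodes for every other $n$.

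Exact stability regions are known for several related models. The softplus count models of Weiß, Zhu and Hoshiyar (2022) were classified at order $(1,1)$ by Lu and Zhu (2026). Costa, Maillard and Muraro (2023, 2024) studied rectified Poisson autoregressions of orders two and three. In these models the relative noise vanishes at high levels, whereas in ours it persists. Persistent multiplicative noise leads to criteria based on a Lyapunov exponent, e.g., Nelson (1990), Bougerol and Picard (1992), and Cline and Pu (2004). Such criteria do not say which sets of noise laws can be stable.

Irregular dependence on the noise has been observed elsewhere. Dai, Hasenbein and Vande Vate (2004) found a queueing network whose stability depends on its distributions beyond their means. Chihara et al. (2022) certified three sign changes of a Lyapunov exponent as the noise amplitude grows. The closest result we know is that of Lawley, Mattingly and Reed (2014). They obtained arbitrarily many transitions in the switching rate of a linear system, using independent blocks that are unstable on separated scales. Here the stable set itself is prescribed, in a scalar recursion with constant coefficients. We also separate compact families of entire distributions.

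Our proof places a small neural network inside the lags of the autoregression, and several of its ingredients have precedents. Cosnard, Tchuente and Tindo (1992) encoded complicated dynamics in the memory of one threshold neuron. Stelzer and Yanchuk (2021) emulated networks by one delay equation with time-modulated weights. Baeumer and Kresin (2026) embedded computations in multivariate Hawkes processes to show that their stationarity is undecidable. Our network has a different task: it tests the law of its own noise. The main difficulty is to make it start from every initial state and restart after the failures caused by unbounded noise.

Section 2 gives the model and the stability results. Section 3 applies them to random sampling designs. The proofs are in Section 4, and Section 5 concludes.

## 2 Models and stability results

We consider one site and the multiplicative form of the model:
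$$
Y_t=\sum_{l=1}^{n_t}\lambda_t\xi_{t,l},\qquad 
\lambda_t=\phi\Big(\omega+\sum_{j=1}^p\alpha_j\frac{Y_{t-j}}{n_{t-j}}+\beta^\top X_t\Big),\qquad 
\phi(x)=\log(1+\delta+e^x).
$$
Throughout, $\delta>0$, and $(\xi_{t,l})$, $(n_t)$ and $(X_t)$ are three independent i.i.d. families. The individual effects are copies of a positive variable $\xi$ of mean one. The sample sizes lie in $\mathbb N=\{1,2,\dots\}$, and the covariates are integrable.

Put $y_t=Y_t/n_t$, $\varepsilon_t=n_t^{-1}\sum_{l\le n_t}\xi_{t,l}$ and $u_t=\omega+\beta^\top X_t$. Then
$$
y_t=\varepsilon_t\,\phi(u_t+\alpha^\top U_t),\qquad U_t=(y_{t-1},\dots,y_{t-p}).\tag{1}
$$
Thus $(U_t)$ is a Markov chain on $[0,\infty)^p$. We call the law $\mu$ of $\varepsilon_t$ the *noise law*, and write $|\cdot|$ for the $\ell^1$ norm.

The model is **stable** if this chain has a unique invariant law, that law has a finite mean, and the chain converges to it in total variation at a geometric rate from every initial state. It is **explosive** if, from every initial state,
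$$
\liminf_{t\to\infty}t^{-1}\log|U_t|>0\quad\text{almost surely}.
$$
An explosive model has no invariant law.

A law on $(0,\infty)$ is *regular* if it has a density that is bounded away from zero on each compact subset of $(0,\infty)$. We use the following assumption, which covers the exponential, gamma and log-normal laws of mean one.

**(U)** The law of $\xi$ is regular and $\mathbb E(\log\xi)^2<\infty$.

In all our statements, the coefficients obtained work simultaneously for every $\delta>0$, every $\omega$ and $\beta$, and every integrable covariate law.

**Theorem 1.** *Assume (U), and let $S\subset\mathbb N$ be finite or cofinite. There exist $p$ and $\alpha\in\mathbb R^p$ such that the model with constant sample size $n_t=n$*

1. *is stable for every $n\in S$;*
2. *has no invariant law with a finite mean for any $n\notin S$;*
3. *is explosive for every $n\notin S$, if $S$ is cofinite or $\mathbb Ee^{s\xi}<\infty$ for some $s>0$.*

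The next theorem concerns general noise laws. Compactness refers to weak convergence of probability measures on $(0,\infty)$. We assume:

**(M)** $\mathcal M_0$ and $\mathcal M_1$ are disjoint compact sets of laws on $(0,\infty)$ with mean one, and $\int(\log x)^2\,d\mu$ is bounded over $\mathcal M=\mathcal M_0\cup\mathcal M_1$.

**Theorem 2.** *Assume (M), and suppose that the laws in $\mathcal M_1$ have no atoms. There exist $p$ and a non-empty open set of vectors $\alpha\in\mathbb R^p$ for which model (1) is stable for every regular $\mu\in\mathcal M_0$ and explosive for every regular $\mu\in\mathcal M_1$.*

Both theorems are proved through the *homogeneous recursion*
$$
z_t=\varepsilon_t(\alpha^\top Z_t)^+,\qquad Z_t=(z_{t-1},\dots,z_{t-p}),\tag{2}
$$
which describes (1) at high levels.

**Note 1 (Non-negative coefficients).** Suppose that $\alpha\ge0$, $\alpha_p>0$ and $Z_0=(1,\dots,1)$. Then $|Z_N|$ is affine in each $\varepsilon_t$, so its logarithm is concave in each of them. The sample means $\bar\xi_n$ satisfy $\mathbb E(\bar\xi_n\mid\bar\xi_{n+1})=\bar\xi_{n+1}$. Applying Jensen's inequality one coordinate at a time shows that $\mathbb E\log|Z_N|$ is non-decreasing in $n$. The same is therefore true of the Lyapunov exponent $\lim_N N^{-1}\mathbb E\log|Z_N|$. See Bellini et al. (2014) for related comparisons in GARCH models.

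**Note 2 (Moments do not determine stability).** There are regular laws, different from the log-normal, that share all its moments (Heyde, 1963). Apply Theorem 2 to the log-normal and one of these laws. It follows that no criterion using only $\alpha$ and the integer moments of the noise can characterize stability at all orders.

**Note 3 (Size of the coefficients).** Our construction has a very large order and very large negative coefficients. The first-order spruce models fitted by Debaly et al. (2022) satisfy their contraction condition and are not affected. The results concern what a general stability theory for this class must allow.

## 3 Application to random sampling designs

In field studies the number of individuals varies between years. The dependence of stability on the law of $n_t$ is equally unconstrained.

**Corollary 3.** *Assume (U), and suppose that all cumulants of $\xi$ are finite and non-zero. Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint sets of laws on $\mathbb N$, compact in total variation. There exist $p$ and $\alpha$ such that the model is stable whenever the law of $n_t$ belongs to $\mathcal P_0$, and explosive whenever it belongs to $\mathcal P_1$.*

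The cumulant condition holds for every non-degenerate infinitely divisible positive law with all moments finite. This includes the gamma laws and, by Thorin (1977), the log-normal laws.

For example, sampling 10 trees every year and sampling 20 trees every year can both give a stable model, while choosing between them by an annual coin toss gives an explosive one. Other coefficients produce the reverse. Likewise, if $n_t-1$ is Poisson, stability and explosion can be prescribed on any two disjoint compact sets of Poisson means.

## 4 Proofs for the main results

The subscript $x$ in $\mathbb E_x$ and $\mathbb P_x$ denotes the initial state. Lemma 1 reduces the problem to (2). Lemma 2 constructs a network that distinguishes $\mathcal M_0$ from $\mathcal M_1$, and Lemma 3 realizes it inside (2). Lemmas 4–6 treat arbitrary initial states and unbounded noise.

### 4.1 Reduction to the homogeneous recursion

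Put $A=\max(1,\max_j|\alpha_j|)$, and let $a\ge1$ be an upper bound for the positive coefficients. If $\alpha_p>0$, put $\Gamma=1+A/\alpha_p$. Then
$$
\Gamma^{-1}\min(\varepsilon_t,1)\,|Z_t|\le|Z_{t+1}|\le(1+a\varepsilon_t)|Z_t|.\tag{3}
$$
The upper bound is immediate and does not require $\alpha_p>0$. For the lower bound, write $r=\sum_{j<p}z_{t-j}$ and $\lambda=(\alpha^\top Z_t)^+$. Since $\lambda\ge\alpha_pz_{t-p}-Ar$, we have $|Z_t|\le\Gamma(\lambda+r)$, whereas $|Z_{t+1}|=\varepsilon_t\lambda+r$.

Also, $0\le\phi(x)-x^+\le\log(2+\delta)$. Driving (1) and (2) by the same noise therefore gives
$$
|U_{t+1}-Z_{t+1}|\le(1+A\varepsilon_t)\big(|U_t-Z_t|+|u_t|+\log(2+\delta)\big).\tag{4}
$$

The following comparison is in the spirit of Cline and Pu (2004).

**Lemma 1.** *Let $\mu$ be regular, with mean one and $\int(\log x)^2d\mu<\infty$.*

*(a) If $\sup_{|x|=1}\mathbb E_x|Z_N|<1$ for some $N\ge p$, the model is stable.*

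*(b) If $\alpha_p>0$ and $\inf_{|x|=1}\mathbb E_x\log|Z_N|>0$ for some $N$, the model is explosive.*

**Proof of Lemma 1.** When $U_0=Z_0=x$, inequality (4) bounds $|U_N-Z_N|$ by an integrable variable that does not depend on $x$.

(a) By homogeneity, $\mathbb E_x|U_N|\le\gamma|x|+C$ with $\gamma<1$. Choose $K$ with $\mathbb P(|u_0|\le K)>0$. If $U_t$ lies in a bounded set and $|u_t|\le K$, then $\lambda_t$ lies in a compact subset of $(0,\infty)$. By regularity, the conditional density of $y_t$ is then bounded below on $[1,2]$. Iterating, the law of $U_N$ dominates a positive multiple of Lebesgue measure on $[1,2]^p$, uniformly over bounded sets of initial states.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a kernel $P$ and a function $V\ge0$ satisfy $PV\le\gamma V+C$ with $\gamma<1$, and that $P$ has a uniform minorization on every sublevel set of $V$. Then $P$ has a unique invariant law, this law integrates $V$, and convergence to it in total variation is geometric. Apply this to the $N$-step kernel with $V(x)=|x|$. By uniqueness, its invariant law is also invariant for the one-step kernel, and stability follows.

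(b) Put $V(x)=\log(1+|x|)$. The argument for (3), now with $\lambda_t\ge\alpha_py_{t-p}-Ar-|u_t|$ and $r=\sum_{j<p}y_{t-j}$, gives
$$
|V(U_{t+1})-V(U_t)|\le C+\log(1+|u_t|)+|\log\varepsilon_t|.\tag{5}
$$
The right-hand sides are i.i.d. and square integrable. By (3) and (4),
$$
V(U_N)-V(x)-\log(|Z_N|/|x|)\longrightarrow0
$$
almost surely along any sequence with $|x|\to\infty$. Dominated convergence gives $c>0$ and $v$ such that $\mathbb E_xV(U_N)\ge V(x)+c$ whenever $V(x)\ge v$.

Let $M_k$ be the martingale part of $V(U_{kN})$. By (5), its increments have second moments bounded by a constant $C$. The Hájek–Rényi–Chow inequality (Chow, 1960) yields
$$
\mathbb P_x\big(|M_k|\ge b+ck/2\text{ for some }k\big)\le\sum_{k\ge1}\frac{C}{(b+ck/2)^2}\le\frac12
$$
for $b$ large. Suppose that $V(x)\ge v+b$. Outside the event above, induction gives $V(U_{kN})\ge v+ck/2$ for every $k$. By (5), this implies $\liminf V(U_t)/t>0$ almost surely on that complement.

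Finally, $y_0\ge\varepsilon_0\log(1+\delta)$ and $\mu$ has unbounded support. The set $\{V\ge v+b\}$ is thus reached in one step with a probability bounded below uniformly in $x$. Hence the shift-invariant event $\{\liminf V(U_t)/t>0\}$ has probability bounded below uniformly in $x$. By Lévy's zero–one law, it has probability one. ∎

### 4.2 A network that tests the noise law

Assume (M) in Sections 4.2–4.5. The noise is uniformly integrable over $\mathcal M$. Indeed, $\int(x-K)^+d\mu=1-\int\min(x,K)\,d\mu$ is continuous in $\mu$ and decreases to zero as $K\to\infty$, so Dini's theorem applies.

A *network* consists of nodes $0,\dots,m$, levels $\ell(k)\in\{0,1,2,3\}$ and real weights $w_{ik}$ for $i<k$. Node $0$ is the only node of level $0$, and node $m$ is the only node of level $3$. We require that
$$
w_{ik}>0\ \Longrightarrow\ \ell(k)=\ell(i)+1 .
$$
Given positive inputs $\eta_0,\dots,\eta_m$, define
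$$
v_0=\eta_0,\qquad v_k=\eta_k\Big(\sum_{i<k}w_{ik}v_i\Big)^+,\qquad G(\eta_0,\dots,\eta_m)=v_m .
$$
Expectations of $G$ refer to i.i.d. inputs with law $\mu$.

**Lemma 2.** *There is a network such that $v_1=\eta_0\eta_1$, $G\ge\frac14\eta_0\eta_1\eta_{m-2}\eta_m$, and*
$$
\mathbb EG\le\tfrac12\quad(\mu\in\mathcal M_0),\qquad \mathbb E\log G\ge2\quad(\mu\in\mathcal M_1).
$$
*Over $\mathcal M$, the variable $G$ is uniformly integrable and $\mathbb E(\log G)^2$ is bounded.*

**Proof of Lemma 2.** We begin with a Stone–Weierstrass argument of the kind used by Hornik, Stinchcombe and White (1989). For a finite sequence $b=(b_1,\dots,b_J)$ of non-negative numbers, put
$$
\Psi_b(\mu)=\mathbb E\Big(1-\sum_{i=1}^Jb_i\eta_i\Big)^+ .
$$
On $[0,\infty)$, the function $e^{-z}$ is a uniform limit of compactly supported piecewise linear functions. These are linear combinations of the functions $(1-z/s)^+$ with $s>0$. The closed span of the $\Psi_b$ in $C(\mathcal M)$ therefore contains every product $\prod_i\int e^{-b_ix}d\mu$. These products span an algebra that contains the constants and separates laws. Hence the $\Psi_b$ span a dense subspace of $C(\mathcal M)$.

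Let $f$ equal $0$ on $\mathcal M_0$ and $K$ on $\mathcal M_1$, where $K>1$ is fixed below. This function is continuous on $\mathcal M$. Choose a finite combination with $\sup_{\mathcal M}|\sum_rc_r\Psi_{b^{(r)}}-f|\le1/8$.

Level 1 consists of node $1$ and, for each $r$, of $M$ disjoint *cells* of type $b^{(r)}$. Every node of this level receives weight $1$ from node $0$. A cell of type $b$ has $J$ nodes followed by an output node, which also receives weight $-b_i$ from the $i$th node of the cell. The value of this output node is
$$
\eta_0\cdot\eta_{\rm out}\Big(1-\sum_ib_i\eta_i\Big)^+,
$$
where the $\eta_i$ are the inputs of the cell. The factor following $\eta_0$ has mean $\Psi_b(\mu)$ and is at most $\eta_{\rm out}$.

Level 2 has two nodes. Node $m-2$ receives weight $1/4$ from node $1$. Node $m-1$ receives weight $c_r/M$ from every output node of type $b^{(r)}$. Finally, node $m$ receives weight $1$ from both, and all other weights are zero. Thus
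$$
G=\eta_0\eta_m\big(\tfrac14\eta_1\eta_{m-2}+\eta_{m-1}\Sigma^+\big),
$$
where $\Sigma$ is independent of the five displayed inputs and has mean $\sum_rc_r\Psi_{b^{(r)}}(\mu)$.

By uniform integrability and truncation, the law of large numbers for the cell averages holds in $L^1$ uniformly over $\mathcal M$. We can therefore choose $M$ so that $\mathbb E|\Sigma-f(\mu)|\le1/4$ throughout $\mathcal M$.

On $\mathcal M_0$, this gives $\mathbb EG\le1/2$. On $\mathcal M_1$, it gives $\mathbb P(\Sigma\ge K-1/2)\ge1/2$, so
$$
\mathbb E\log G\ge-5\sup_{\mathcal M}\int|\log x|\,d\mu+\tfrac12\log(K-\tfrac14)+\tfrac12\log\tfrac14 .
$$
The right-hand side is at least $2$ for a choice of $K$ depending only on $\mathcal M$. The last assertions follow from the lower bound for $G$ and from $G\le C\prod_k(1+\eta_k)$. ∎

### 4.3 Choice of the coefficients

Fix this network. We place its nodes at the points of a Sidon-type sequence:
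$$
d_k=4^k-1,\qquad d=d_m,\qquad \Delta=\{d_k-d_i:0\le i<k\le m\},\qquad p=2d+1,\qquad L=3d+1 .
$$
The differences defining $\Delta$ are distinct. Moreover,
$$
(d_k-d_i)+(d_{k'}-d_{i'})\in\Delta\quad\Longrightarrow\quad k=i'\ \text{ or }\ k'=i\qquad(i<k,\ i'<k').\tag{6}
$$
To see this, write the sum as $d_{k''}-d_{i''}$. Uniqueness of base-four expansions shows that the multisets $\{k,k',i''\}$ and $\{i,i',k''\}$ coincide. If the conclusion failed, we would have $k=k'=k''$. This value would occur twice in the first multiset and only once in the second.

Define $h(d_k-d_i)=\ell(k)-\ell(i)$. By (6), $h(j+j')=h(j)+h(j')$ whenever $j$, $j'$ and $j+j'$ all belong to $\Delta$. Also, $h(j)=3$ only for $j=d$.

Call a lag $j\in\{1,\dots,2d\}\setminus\Delta$ *blocking*. In particular, every lag in $(d,2d]$ is blocking. Put $\bar w=\sum_{i<k}w_{ik}^+$ and $B=6\bar w^2$. For a parameter $R\ge3$, set
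$$
\alpha_{d_k-d_i}=B^{\ell(k)-\ell(i)}w_{ik},\qquad \alpha_p=B^{-3},\qquad \alpha_j=-H^{p-j}\quad(j\text{ blocking}),\tag{7}
$$
where
$$
a=\max\big(1,\max_{j\in\Delta}|\alpha_j|\big),\qquad H=32\,ap\,R^5(1+aR)^p .
$$
Only the blocking coefficients depend on $R$. Until the end of Section 4.5, $C$ denotes constants depending only on $\mathcal M$ and the network.

A *spike* is a state $(0,\dots,0,c)$ with $c>0$. Let $\sigma=\inf\{t\ge0:Z_t\text{ is a spike}\}$.

**Lemma 3.** *Suppose that $\varepsilon_0,\dots,\varepsilon_{L-1}\in[1/R,R]$ and that*
$$
z_{-1}=\dots=z_{-d}=0,\qquad \lambda:=\alpha^\top Z_0>0,\qquad |\alpha_j|z_{-j}\le R\lambda\quad(1\le j\le p).
$$
*Then $Z_L$ is a spike, and $\alpha^\top Z_s\le-\lambda$ for $d<s<L$. Every spike $Z_0$ satisfies these conditions on the initial state, and in that case*
$$
Z_L=G(\varepsilon_{d_0},\dots,\varepsilon_{d_m})\,Z_0 .
$$

**Proof of Lemma 3.** By homogeneity, take $\lambda=1$. For $s\ge1$, let $r_s$ be the contribution of negative times to $\alpha^\top Z_s$. Since $|\alpha_{j+s}|\le|\alpha_j|/H$ for $d<j<j+s\le p$, we have $|r_s|\le pR/H\le1$. If $Z_0$ is a spike, then $r_s=0$.

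Define
$$
\hat z_0=\varepsilon_0,\qquad 
\hat z_k=\varepsilon_{d_k}\Big(r_{d_k}+\sum_{i<k}\alpha_{d_k-d_i}\hat z_i\Big)^+ .
$$
Let $v_k$ be the network values for the inputs $\eta_k=\varepsilon_{d_k}$. When all $r_s$ vanish, $\hat z_k=B^{\ell(k)}v_k$. In general, induction on $k$ gives
$$
\sum_k|\hat z_k-B^{\ell(k)}v_k|\le\frac{pR}{H}(1+aR)^m\le\frac{R^{-4}}8,\qquad 
\sum_k\hat z_k\le2R(1+aR)^m .
$$
By Lemma 2, each of $\hat z_0$, $\hat z_1$ and $\hat z_m$ is therefore at least $R^{-4}/8$.

We prove by induction on $s\in[0,L)$ that $z_{d_k}=\hat z_k$ and that $z_s=0$ at all other times. At a time $d_k$, this follows from the definition of $\hat z_k$. At any other time $s$, the lag $s-d_k$ is blocking for some $k\in\{0,1,m\}$:

- If $s\le2d$ and $s\notin\Delta$, take $k=0$.
- If $s\in\Delta$, then $s>d_1=\min\Delta$. By (6), $s-d_1\in\Delta$ would force $s$ to be one of the $d_k$. Take $k=1$.
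- If $2d<s\le3d$, take $k=m$.

Consequently,
$$
\alpha^\top Z_s\le1+2aR(1+aR)^m-HR^{-4}/8\le-1,
$$
which completes the induction. Since $L-p=d$, we obtain $Z_L=(0,\dots,0,\hat z_m)$. For an initial spike, the normalization means $z_{-p}=B^3$, and $\hat z_m=B^3G$. ∎

### 4.4 Contraction on $\mathcal M_0$

**Lemma 4.** *There is $N\ge p$ such that, for all sufficiently large $R$, we have $\mathbb E_x|Z_N|\le1/2$ for every $\mu\in\mathcal M_0$ and every $|x|=1$.*

**Proof of Lemma 4.** We shall choose $N$, then $R_0$, and then $R\ge R_0$. Let $\Omega_t$ be the event that $\varepsilon_0,\dots,\varepsilon_{t-1}\in[1/R_0,R_0]$. Write $C'$ for constants that may also depend on $N$ and $R_0$. We first show that
$$
\mathbb E_x\big[|Z_t|;\ \sigma\ge t,\ \Omega_t\big]\le C2^{-t/(2p)}+C'/H,\qquad 0\le t\le N.\tag{8}
$$

Work on $\Omega_t$. By (3), the positive terms of $\alpha^\top Z_s$ sum to at most $a(1+aR_0)^N$ for $s<t$. Call a time $s\in[0,t)$ *large* if
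$$
z_s\ge a(1+aR_0)^N/H .
$$
If $s$ is large, $s'<t$ and $s'-s$ is blocking, then $z_{s'}=0$.

Expand the coordinates of $Z_t$ by repeated use of $z_s\le\varepsilon_s\sum_j\alpha_j^+z_{s-j}$. Stop each branch when it reaches a negative time or a time that is not large. The branches of the second kind contribute at most $C'/H$. Those of the first kind are paths
$$
-p\le s_0<0\le s_1<\dots<s_k,\qquad s_k\in[t-p,t),\qquad k\ge0,
$$
with $s_1,\dots,s_k$ large and with weight $z_{s_0}\prod_{i=1}^k\alpha_{s_i-s_{i-1}}\varepsilon_{s_i}$. Each step is either *long*, of length $p$, or *short*, of a length $j\in\Delta$ with $\alpha_j>0$. Every short step has $h(j)=1$. The *middle* of a path consists of its steps, other than the first, that end before time $t-p$.

On $\{\sigma\ge t\}$, the middle cannot contain three consecutive short steps. Suppose that it does, through times $t_0<t_1<t_2<t_3$. The lag $t_2-t_0$ is at most $2d$ and cannot be blocking, so it belongs to $\Delta$. The same argument then applies to $t_3-t_0$. Additivity gives $h(t_3-t_0)=3$, and hence $t_3-t_0=d$. Every time in $(t_3,t_3+2d]$ is now at a blocking lag from $t_0$ or from $t_3$. Thus $Z_{t_3+p}$ is a spike, although $t_3+p<t$. This is a contradiction.

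We may therefore sum over the deterministic set of paths whose middles contain no three consecutive short steps. Along each path, the product of the noise variables has mean one. The initial values sum to one. The first step and the at most $p$ steps after the middle contribute a factor $C$.

The coefficients of the short steps sum to $B\bar w$. Hence the middles with exactly $i$ long steps contribute at most
$$
(1+B\bar w+B^2\bar w^2)^{i+1}B^{-3i}\le3B^2\bar w^2\,2^{-i}.
$$
Such a middle has length less than $2p(i+1)$. Every middle has length at least $t-3p$, so $i>t/(2p)-5/2$. Summing over $i$ proves (8).

On $\{\sigma=t\}\cap\Omega_N$, apply Lemma 3 to each complete block of length $L$ after $t$, and apply (3) to the remaining steps. This bounds $|Z_N|$ by $|Z_t|$ times a product that is independent of $\varepsilon_0,\dots,\varepsilon_{t-1}$. The mean of that product is at most
$$
(1+a)^L2^{-\lfloor(N-t)/L\rfloor}\le C2^{-(N-t)/(2p)},
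$$
because $L<2p$. Decomposing according to $\min(\sigma,N)$, and using (3) outside $\Omega_N$, we obtain
$$
\mathbb E_x|Z_N|\le C(N+1)2^{-N/(2p)}+\frac{C'}H+N(1+a)^{N-1}\,\mathbb E\big[1+a\varepsilon_0;\ \varepsilon_0\notin[1/R_0,R_0]\big].
$$
Choose $N\ge p$ so that the first term is at most $1/6$. By tightness and uniform integrability, choose $R_0$ so that the third is at most $1/6$ throughout $\mathcal M_0$. The second is at most $1/6$ for all large $R$. ∎

### 4.5 Expansion on $\mathcal M_1$

By (3), a non-zero state never leads to the zero state. The next lemma shows that it quickly leads to a spike. Put $T=7p$.

**Lemma 5.** *Let $\mathcal N$ be a compact set of atomless laws on $(0,\infty)$, not necessarily of mean one. For all sufficiently large $R$, we have $\mathbb P_x(\sigma\le T)\ge1/2$ for every $x\ne0$ and every noise law $\nu\in\mathcal N$.*

**Proof of Lemma 5.** Let $\Omega$ be the event that $\varepsilon_0,\dots,\varepsilon_{T-1}\in[1/R,R]$ and
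$$
|\alpha_j|z_{t-j}\le R\,|\alpha^\top Z_t|\qquad(1\le j\le p,\ p\le t<T).\tag{9}
$$

*The probability of $\Omega$.* For $0<\theta<1$, put
$$
Q(\theta)=\sup_{\nu\in\mathcal N}\ \sup_{y>0}\ \nu\{\eta:|1-y/\eta|<\theta\}.
$$
Then $Q(\theta)\to0$ as $\theta\to0$. Otherwise, tightness would give convergent sequences of laws and of centres $y$ in $(0,\infty)$, with a fixed mass in shrinking intervals. By the portmanteau theorem, the limiting law would have an atom.

Fix $t\in[p,T)$. For $t-p\le s<t$, put $g_s=\alpha_{t-s}z_s$ and $W_s=g_{t-p}+\dots+g_s$, with $W_{t-p-1}=0$. Both $W_{s-1}$ and $g_s/\varepsilon_s$ are determined by the noise before time $s$. Hence
$$
\mathbb P_x(|W_s|<\theta|g_s|)\le Q(\theta).
$$
If none of these events occurs, then $|g_s|\le|W_s|/\theta$ and $|W_{s-1}|\le(1+1/\theta)|W_s|$ for every $s$. It follows that $|g_s|\le(1+1/\theta)^p|\alpha^\top Z_t|$.

Choose $\theta$ with $TpQ(\theta)\le1/4$. For every large $R$, we have $R\ge(1+1/\theta)^p$ and $T\nu([1/R,R]^c)\le1/4$ throughout $\mathcal N$. Then $\mathbb P_x(\Omega)\ge1/2$.

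*A spike occurs on $\Omega$.* By (9), if $p\le t<T$, $z_t>0$ and $t-s\in(d,2d]$, then $z_t\ge HR^{-2}z_s$. Let $s_0$ maximize $z_s$ over $[p,2p)$, so that $z_{s_0}\ge|Z_{2p}|/p>0$.

Suppose that $z$ is positive at some $s_1\in(s_0+d,s_0+2d]$ and at some $s_2\in(s_1+d,s_1+2d]$. Then $2p<s_2<4p$, and (3) gives
$$
H^2R^{-4}z_{s_0}\le z_{s_2}\le(1+aR)^{2p}\,p\,z_{s_0}.
$$
This contradicts the definition of $H$.

There is therefore $s\in[p,3p)$ such that $z$ vanishes on $(s+d,s+2d]$. Let $t$ be the first subsequent time with $z_t>0$. Since $p$ consecutive zeros are impossible, $t\le s+d+p<5p$. By (9), Lemma 3 applies at time $t$. Hence $\sigma\le t+L\le T$. ∎

Write $q_R(\mu)=\mu([1/R,R]^c)$.

**Lemma 6.** *There is $c_*>0$, depending only on $\mathcal M$ and the network, with the following property. Let $\mu\in\mathcal M_1$, and let $\tau\in[1,\infty)$ satisfy $\mathbb E_x\sigma\le\tau$ for all $x\ne0$. If*
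$$
\tau\,q_R(\mu)\log R\le c_*,\tag{10}
$$
*then $\inf_{|x|=1}\mathbb E_x\log|Z_N|\ge1$ for some $N$ depending only on $\tau$, $R$, $\mathcal M$ and the network.*

**Proof of Lemma 6.** We have $\log\Gamma\le C\log R$. By (3), each increment of $\log|Z_t|$ lies between $-\log\Gamma-|\log\varepsilon_t|$ and $\log(1+a\varepsilon_t)$. The means of these bounds are at least $-C\log R$ and at most $\log(1+a)$, respectively. By Wald's identity, the expected loss while waiting for a spike is at most $C\tau\log R$.

Put $\sigma_0=\sigma$, and let $\sigma_{k+1}$ be the first spike time at or after $\sigma_k+L$. Define
$$
D_k=\log|Z_{\sigma_{k+1}}|-\log|Z_{\sigma_k}|.
$$
By homogeneity and the strong Markov property, the pairs $(D_k,\sigma_{k+1}-\sigma_k)$ are i.i.d., and each is independent of the past at time $\sigma_k$. They are integrable, with $\mathbb E(\sigma_{k+1}-\sigma_k)\le L+\tau$.

Start from a spike, and let $F$ be the event that one of $\varepsilon_0,\dots,\varepsilon_{L-1}$ lies outside $[1/R,R]$. Then $\mathbb P(F)\le Lq_R(\mu)$. Outside $F$, Lemma 3 gives $D_0=\log G$. On $F$, use (3) for the first $L$ steps and the preceding bound for the remaining wait. Lemma 2 and the Cauchy–Schwarz inequality yield
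$$
\mathbb ED_0\ge2-C\sqrt{q_R(\mu)}-C\tau\,q_R(\mu)\log R\ge1,
$$
provided that $c_*$ is small enough.

Now take $|x|=1$ and put $\kappa=\min\{k:\sigma_k\ge N\}$, a bounded stopping index. Wald's identity gives
$$
N\le\tau+(L+\tau)\mathbb E_x\kappa,\qquad 
\mathbb E_x\log|Z_{\sigma_\kappa}|\ge\mathbb E_x\kappa-C\tau\log R .
$$
The time $\sigma_\kappa$ is no later than the first spike at or after $N+L$. Hence $\mathbb E_x(\sigma_\kappa-N)\le L+\tau$. The upper bound on the increments now gives
$$
\mathbb E_x\log|Z_N|\ge\frac{N-\tau}{L+\tau}-C\tau\log R-(L+\tau)\log(1+a),
$$
which exceeds one for large $N$. ∎

### 4.6 Proofs of the theorems and the corollary

**Proof of Theorem 2.** Take the coefficients (7). For large $R$, Lemma 4 applies on $\mathcal M_0$. Lemma 5 with $\mathcal N=\mathcal M_1$ and the Markov property give $\mathbb E_x\sigma\le2T$ on $\mathcal M_1$. By (M), $q_R(\mu)\le C/(\log R)^2$, so (10) holds throughout $\mathcal M_1$ for large $R$. Fix such an $R$. Lemmas 6 and 1 give the required behaviour for this vector $\alpha$.

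It remains to perturb $\alpha$. The horizons in Lemmas 4 and 6 are uniform over the respective families. Let $Z'$ solve (2) with coefficients $\alpha'$, where $\|\alpha'-\alpha\|_\infty\le\alpha_p/2$, using the same noise and the same initial state of norm one. Induction gives
$$
|Z_N'-Z_N|\le N\|\alpha'-\alpha\|_\infty\prod_{t<N}\big(1+(A+1)\varepsilon_t\big).
$$
Thus $Z_N'\to Z_N$ in $L^1$ as $\alpha'\to\alpha$, uniformly in $x$ and $\mu$. By (3), both $\log|Z_N'|$ and $\log|Z_N|$ are uniformly bounded in $L^2$. Their difference therefore tends to zero uniformly in probability, and hence in $L^1$. The strict inequalities in Lemma 1 persist on a neighbourhood of $\alpha$. ∎

**Proof of Theorem 1.** Let $\mu_n$ be the law of $\bar\xi_n$, and let $\mu_\infty$ be the point mass at $1$. We record three properties.

First, $\mu_n\to\mu_\infty$, and the integrals $\int(\log x)^2d\mu_n$ are bounded. The bound follows from $(\log^+x)^2\le x$ and the convexity of $(\log^-x)^2$.

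Second, these laws are all distinct. Indeed, $\bar\xi_{n+1}$ is the average of its leave-one-out means, so strict concavity shows that $\mathbb E\log\bar\xi_n$ is negative and strictly increasing.

Third, for every $0<b<b'$ there is $c\in(0,1)$ such that
$$
\mu_n\text{ has density at least }c^n\text{ on }[b,b']\qquad(n\ge1).\tag{11}
$$
To see this at a point $x\in[b,b']$, restrict the convolution integral to partial sums lying within $b/4$ of $x,2x,\dots,(n-1)x$. All $n$ summands then lie in $[b/2,b'+b/2]$, where the density of $\xi$ is at least some $c_0>0$. The density of $\bar\xi_n$ is thus at least $n(b/2)^{n-1}c_0^n$. In particular, each $\mu_n$ is regular.

Put $\mathcal M_0=\{\mu_n:n\in S\}$ and $\mathcal M_1=\{\mu_n:n\notin S\}$, and add $\mu_\infty$ to whichever set is infinite. Then (M) holds. If $S$ is cofinite, Theorem 2 proves all three assertions.

Suppose that $S$ is finite, so that $\mathcal M_1$ contains the atom $\mu_\infty$. We use (7) and show that each assertion holds for all sufficiently large $R$. Assertion 1 follows from Lemmas 4 and 1.

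*Assertion 2.* Let $F$ be as in the proof of Lemma 6, and write $G=G(\varepsilon_{d_0},\dots,\varepsilon_{d_m})$. For large $R$, uniform integrability gives $\mathbb E[G;F]\le1$ throughout $\mathcal M_1$. Jensen's inequality gives $\mathbb EG\ge e^2>7$. Hence
$$
\mathbb E[G;\ G\ge2,\ F^c]\ge4 .
$$
Choose $K$ such that the event $F'=\{\max_{0\le t<L}|u_t|\le K\}$ has probability at least $3/4$. For $b>0$, put
$$
O=\{x:\ x_p\ge b,\ x_j\le R\phi(0)\text{ for }j<p\},\qquad g(x)=x_p\mathbf 1_O(x).
$$
Start $U$ at $x\in O$ and $Z$ at $(0,\dots,0,x_p)$. On $F^c\cap F'$, inequality (4) gives $|U_t-Z_t|\le C''$ for $t\le L$, where $C''$ does not depend on $x$ or $b$.

By Lemma 3, $\alpha^\top Z_s\le-\alpha_px_p$ for $d<s<L$. If $b$ is large, it follows that $u_s+\alpha^\top U_s\le0$ and $y_s\le R\phi(0)$ at these times. If also $G\ge2$ and $b\ge C''$, then
$$
y_d\ge Gx_p-C''\ge Gx_p/2\ge b,
$$
so $U_L\in O$. Since $F'$ is independent of the noise, we obtain $\mathbb E_xg(U_L)\ge\frac32g(x)$. This also holds trivially for $x\notin O$.

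The integral of $g$ under any invariant law must therefore be zero or infinite. It is not zero, because regularity implies that $\mathbb P_x(U_p\in O)>0$ for every $x$. Thus any invariant law has infinite mean.

*Assertion 3.* Suppose that $\mathbb Ee^{s\xi}<\infty$. Apply Lemma 5 to the uniform law $\nu$ on $[1,2]$. By (11), $\mu_n\ge c^n\nu$. The event $\{\sigma\le T\}$ depends on $T$ noise variables, so its probability under $\mu_n$ is at least $c^{nT}/2$. For large $R$, we can therefore take $\tau_n=2Tc^{-nT}$ in Lemma 6.

Chernoff's inequality gives
$$
q_R(\mu_n)\le\big(e^{-sR}\,\mathbb Ee^{s\xi}\big)^n+\big(e\,\mathbb Ee^{-R\xi}\big)^n\le\Big(\frac{C}{(\log R)^2}\Big)^n,
$$
where we used $\mathbb Ee^{-R\xi}\le e^{-\sqrt R}+4\,\mathbb E(\log\xi)^2/(\log R)^2$. Consequently,
$$
\sup_{n\ge1}\ \tau_n\,q_R(\mu_n)\log R\le2T\log R\ \sup_{n\ge1}\Big(\frac{Cc^{-T}}{(\log R)^2}\Big)^n\longrightarrow0\qquad(R\to\infty).
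$$
Every sufficiently large $R$ thus satisfies (10) simultaneously for all $n\notin S$. Lemmas 6 and 1 show that all these models are explosive. ∎

**Proof of Corollary 3.** If $n_t$ has law $\pi$, the noise law is $\mu_\pi=\sum_n\pi(n)\mu_n$. It is regular and has mean one, and its second logarithmic moment is bounded uniformly in $\pi$. The map $\pi\mapsto\mu_\pi$ is continuous.

It is also injective. By the moment–cumulant formula, $\mathbb E\bar\xi_n^{\,k}$ is a polynomial in $1/n$ of degree $k-1$, whose leading coefficient is the $k$th cumulant of $\xi$. The moments of $\mu_\pi$ therefore determine those of the bounded variable $1/n_t$, and hence determine $\pi$. The images of $\mathcal P_0$ and $\mathcal P_1$ satisfy the assumptions of Theorem 2. ∎

## 5 Conclusions

Under (U), the sample sizes that make a softplus autoregression for random sums stable can form any finite or cofinite set. A sharp stability criterion valid at all orders must therefore involve the sampling design, and it cannot be monotone in the sampling effort.

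Three questions remain open. We do not know whether the stable set can be infinite with an infinite complement. Our method does not reach this case, because the laws of the sample means converge to a single limit. For finite $S$ and effects without an exponential moment, such as log-normal effects, we exclude stationary laws with a finite mean outside $S$ but do not prove explosion. Finally, it would be useful to know the smallest order at which a stable sample size can lie between two explosive ones.
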